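# The Exact Worst-Case Payoff of Covariance Knowledge in Path-Integral Control: A Factor of Four for Velocity-Controlled Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much knowledge of a spatially varying disturbance covariance can improve a task-cost guarantee for Model Predictive Path Integral (MPPI) control. The setting is the continuous-time, infinite-sample, infinite-horizon limit of MPPI for a velocity-controlled system on a flat torus. The state cost is any smooth nonnegative function, and the covariance field is smooth, static, and bounded by a known multiple of the identity. Let $\rho$ be the average cost predicted by the fixed controller that samples with this bound. Let $\chi$ be one eighth of the largest squared divergence of the field, measured in the inverse covariance. Over tasks of all dimensions with given bounds on $\rho$ and $\chi$, we prove that the worst-case cost of the fixed controller is exactly $(\sqrt{\rho+\chi}+\sqrt\chi)^2$. For the best controller that knows the entire field it is exactly $(\sqrt\rho+\sqrt\chi)^2$. This gives a *payoff theorem*: every adaptation scheme tightens the guarantee by a factor less than four, and four is the optimal constant. The lower bounds use high dimension, but they hold for fields with arbitrarily small variation in operator norm and arbitrarily small Lipschitz constant. We also give a one-dimensional example in which the fixed controller has arbitrarily small cost, while substituting the true local covariance into MPPI has arbitrarily large cost.

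## I. Introduction

MPPI control [3] computes feedback from cost-weighted random rollouts. The path-integral construction behind it [4] ties the covariance of the rollouts both to the disturbance model and to the control penalty. When the disturbance is unknown and depends on the state, it is therefore natural to learn its covariance and sample with the estimate.

Yoon and Kim [1] analyze this scheme in discrete time. Under the contraction and small-gain hypotheses of [2], they bound the expected distance to the goal by a nominal term plus a multiple of the Frobenius error of the covariance in use. A fixed covariance is charged for its mismatch, and an oracle that knows the local covariance is charged nothing. Their payoff theorem compares these certificates. They point out that it does not extend to task reward, and their experiments include obstacle fields.

This paper asks how far such a comparison can be taken for the task cost itself, with no convexity or contraction hypothesis. We answer exactly for velocity-controlled systems on a torus, in the continuous-time, infinite-sample, infinite-horizon limit. The best certificate is expressed through the divergence of the covariance field, and part of the resulting penalty is paid by every controller. Because the hypotheses and the criterion differ, our results do not contradict [1]. They show which extensions of it are possible.

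Write $\rho$ for the nominal cost and $\chi$ for the divergence level, both defined in Section III. We make four contributions in this setting.

1. **Divergence certificate (Theorem 1).** Sampling with the known upper bound on the covariance costs at most $(\sqrt{\rho+\chi}+\sqrt\chi)^2$. A controller that knows the field can achieve $(\sqrt\rho+\sqrt\chi)^2$.

2. **Matching lower bounds (Theorems 2 and 3).** Both bounds are sharp when the dimension is unrestricted. The second is a lower bound for every controller, including one that knows the field in advance.

3. **Failure of local substitution (Theorem 4).** In dimension one, MPPI run with a consistent local covariance estimate can have arbitrarily large cost, even when $\rho$, $\chi$, and the variation of the field are arbitrarily small.

4. **Payoff theorem (Theorem 5).** The ratio of the two optimal certificates is below four and tends to four as $\chi/\rho\to\infty$.

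## II. Related Work

**Closed-loop guarantees for MPPI.** Finite-sample stability and suboptimality are studied in [2], [6], and the effect of a constant sampling covariance on stability in [7]. The closest work is [1], from which we take the problem of a bounded, spatially varying covariance and the comparison between fixed and adaptive certificates.

**Mismatched noise in path-integral control.** A scalar change in the matching condition can be read as risk sensitivity [8]. Chertkov [9] certifies suboptimality through linearly solvable relaxations. Anderson, Das, and Tanaka [10] bound the cost using surrogate tasks with enlarged covariance and control weight, treating the extra noise as a randomization of the policy. A control of finite energy cannot add quadratic variation. For such controls, Theorem 1 shows that the enlarged-covariance value remains an upper bound when the field has zero divergence, and Theorem 2 gives the exact worst-case excess otherwise.

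**Robustness to the diffusion coefficient.** Pradhan and Yüksel [11] prove that the loss from an incorrect diffusion model vanishes as the model converges, for a fixed task. In finance, overestimating volatility is safe for convex payoffs [12]. Our bounds are uniform over tasks and need no convexity. We know of no earlier determination of either worst-case value.

**Techniques used here.** The eigenvalue form of the control problem is due to Holland [5]. Testing a stationary Fokker–Planck equation with the logarithm of its solution is the method of Bogachev, Krylov, and Röckner [13]. Adding half the divergence of the covariance to preserve a stationary law is standard in sampling [14], and the accumulation of probability where noise is weak is Landauer's effect [15]. Our examples also use radial anisotropy [16], nearly isometric spiral maps [17], and the sensitivity of double-well ground states [18].

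### Paper Organization

Section III defines the tasks and controllers. Section IV proves the upper bounds (IV-A), the two lower bounds (IV-B and IV-C), the failure of local substitution (IV-D), and the payoff theorem (IV-E). Section V tabulates the payoff, and Section VI discusses limitations.

## III. Problem Setup and Notation

On the flat torus $\mathbb T=(\mathbb R/\ell\mathbb Z)^n$, consider

$$dX_t=u_t\,dt+a(X_t)^{1/2}\,dW_t, \tag{1}$$

where $a$ is the disturbance covariance field.

### A. Tasks and Costs

A *task* consists of $\mathbb T$, the field $a$, and a state cost $q$. A control is *admissible* if it is progressively measurable and $\mathbb E\int_0^T|u_t|^2dt<\infty$ for all $T$. It may use the whole field, the past trajectory, and independent randomness. Weak solutions of (1) are allowed, and the initial state is arbitrary.

Write $\langle\xi\rangle_T=T^{-1}\mathbb E\int_0^T\xi_t\,dt$. The total cost and the state cost are

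$$J(u)=\limsup_{T\to\infty}\bigl\langle q+\tfrac12|u|^2\bigr\rangle_T,\qquad Q(u)=\limsup_{T\to\infty}\langle q\rangle_T .$$

Let $J^*=\inf_uJ(u)$ and $\mathcal L^uw=u\cdot\nabla w+\frac12\operatorname{tr}(a\nabla^2w)$. By Itô's formula,

$$\langle\mathcal L^uw\rangle_T\to0\quad\text{for every smooth }w\text{ and admissible }u. \tag{2}$$

Under a smooth feedback, time averages converge to expectations under a smooth positive stationary density.

### B. MPPI Control Law and the Coupling Constraint

Take temperature one and a constant sampling covariance $\Sigma$. The coupling constraint makes the control penalty $\frac12u^\top\Sigma^{-1}u$. With infinitely many samples and horizon $H$, the path-integral feedback [4] is

$$\Sigma\nabla_x\log\mathbb E\exp\Bigl(-\int_0^Hq(x+\Sigma^{1/2}W_t)\,dt\Bigr).$$

As $H\to\infty$ this converges to $u_\Sigma=\Sigma\nabla\log\psi_\Sigma$, where $\psi_\Sigma$ is the positive eigenfunction, unique up to scale, of

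$$-\tfrac12\operatorname{tr}(\Sigma\nabla^2\psi_\Sigma)+q\psi_\Sigma=\rho(\Sigma)\psi_\Sigma. \tag{3}$$

The eigenvalue is the average cost that this controller predicts [5]. Rayleigh's principle gives

$$\rho(\Sigma)=\min_m\int\Bigl(q+\tfrac18\,\nabla\log m^\top\Sigma\,\nabla\log m\Bigr)m\,dx, \tag{4}$$

where $m$ ranges over smooth positive probability densities. In particular, $\rho(\Sigma)$ is monotone in $\Sigma$.

### C. Notation

The Euclidean norm is $|\cdot|$. The divergence of $a$ is the vector $d$ with $d_i=\sum_k\partial_ka_{ik}$. As in [1], $L_\sigma$ is the Lipschitz constant of $a$ in Frobenius norm. Set

$$\rho=\rho(I),\qquad \chi=\tfrac18\max_x d^\top a^{-1}d,\qquad \phi=\log\psi_I,\qquad b=\nabla\phi .$$

We compare three controllers:

- the **fixed** controller $u_{\rm fix}=b$;
- the **plug-in** controller $u_t=u_{\hat a_t}(X_t)$, where $\hat a_t$ estimates $a(X_t)$, which is the substitution rule of [1];
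- the **corrected** controller $u_{\rm cor}=ab+\frac12d$.

### D. Assumptions

**Assumption 1 (Smooth Bounded Tasks).** The functions $q$ and $a$ are smooth, $q\ge0$, and $0\prec a\preceq I$.

This assumption is in force throughout. The bound $a\preceq I$ is the bound $\Sigma_w\preceq\mu_{\rm hi}I$ of [1] in units where $\mu_{\rm hi}=1$. It implies $\rho(\Sigma)\le\rho$ for every value $\Sigma$ of the field. It also implies that our lower bounds remain valid if effort is charged as $\frac12u^\top a^{-1}u$.

**Remark 1 (Scaling).** Enlarge the torus by a factor $\lambda$ and replace $(q,a)$ by $(\lambda^{-2}q(\cdot/\lambda),a(\cdot/\lambda))$. The map $X_t\mapsto\lambda X_{t/\lambda^2}$ matches the admissible controls of the two tasks, and matches their fixed controllers. It divides $\rho,\chi,J,Q$ by $\lambda^2$ and $L_\sigma$ by $\lambda$.

## IV. Main Results

### A. The Divergence Certificate

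**Lemma 1 (Stationary Balance).** Let $\hat d$ be a smooth vector field, and let $\mathbb E$ denote stationary expectation under $u=b+\frac12\hat d$. Put

$$B^2=\mathbb E|b|^2,\qquad R^2=\mathbb E\bigl[(d-\hat d)^\top a^{-1}(d-\hat d)\bigr].$$

There is a number $A\ge B$ such that

$$\mathbb Eq\le\rho+\tfrac12B^2-A^2+\tfrac12AR. \tag{5}$$

*Proof.* Let $m$ be the stationary density, and define

$$s=\nabla\log m,\qquad j=\tfrac12(as+d-\hat d),\qquad A^2=\mathbb E[j^\top a^{-1}j].$$

Integration by parts turns $\mathbb E\,\mathcal L^uw=0$ into

$$\mathbb E\bigl[\nabla w\cdot(u-\tfrac12as-\tfrac12d)\bigr]=0. \tag{6}$$

The vector in parentheses is $b-j$. Taking $w=\phi$ and $w=\log m$ gives

$$B^2=\mathbb E[b\cdot j],\qquad \mathbb E[b\cdot s]=\mathbb E[j\cdot s].$$

Since $a^{-1}\succeq I$, the first identity gives $B\le A$.

Equation (3) says that $q=\rho+\frac12\Delta\phi+\frac12|b|^2$. Also $\mathbb E\Delta\phi=-\mathbb E[b\cdot s]$. Using the second identity and $s=a^{-1}(2j-d+\hat d)$, we obtain

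$$\mathbb Eq=\rho+\tfrac12B^2-A^2+\tfrac12\mathbb E\bigl[j^\top a^{-1}(d-\hat d)\bigr].$$

Cauchy–Schwarz gives (5). ∎

**Theorem 1 (Divergence Certificate).** Every task satisfies

$$Q(u_{\rm fix})\le\rho+\chi,\qquad J(u_{\rm fix})\le\bigl(\sqrt{\rho+\chi}+\sqrt\chi\bigr)^2, \tag{7}$$

$$J^*\le J(u_{\rm cor})\le\bigl(\sqrt\rho+\sqrt\chi\bigr)^2. \tag{8}$$

More generally, in the notation of Lemma 1,

$$Q\bigl(u_{\rm fix}+\tfrac12\hat d\bigr)\le\rho+R^2/8. \tag{9}$$

**Remark 2 (The Adaptation Penalty).** If $d=0$, for example if $a$ is constant, then $J(u_{\rm fix})\le\rho$ however far $a$ lies below $I$. In general, (9) charges the mean squared error in the estimate of the divergence. It requires no estimate of $a$ itself.

*Proof.* Let $D=\sqrt{8\chi}$.

**Step 1: State cost.** By (5) and $B\le A$,

$$\mathbb Eq\le\rho-\tfrac12A^2+\tfrac12AR\le\rho+R^2/8 .$$

This is (9). For $\hat d=0$ we have $R\le D$, which gives the first bound in (7).

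**Step 2: Total cost of the fixed controller.** Write $J=\mathbb Eq+\frac12B^2$. By (5),

$$J-\rho\le B^2-A^2+\tfrac12AD .$$

If $B<D/4$, the right side is at most $B^2+D^2/16\le\chi$, and we are done. If $B\ge D/4$, the right side is decreasing in $A$ on $[B,\infty)$. Since $q\ge0$ gives $B^2\le2J$,

$$J-\rho\le\tfrac12BD\le2\sqrt{J\chi}.$$

Thus $(\sqrt J-\sqrt\chi)^2\le\rho+\chi$, which proves (7).

**Step 3: The corrected controller.** The density proportional to $\psi_I^2$ has $s=2b$. It satisfies (6) for $u_{\rm cor}$, so it is the stationary density. It also minimizes (4), so under this density $\mathbb Eq+\frac12B^2=\rho$, where $B^2=\mathbb E|b|^2\le2\rho$. Finally $|u_{\rm cor}|\le|b|+D/2$. Hence

$$J(u_{\rm cor})\le\rho+\tfrac12BD+\tfrac18D^2\le\rho+2\sqrt{\rho\chi}+\chi. \qquad∎$$

### B. A Lower Bound for Every Controller

We construct fields that are nearly constant but exert a prescribed drift on a two-dimensional average of the coordinates.

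Work on $(\mathbb R/2\pi\mathbb Z)^n$, with $\varepsilon=n^{-1/4}$ and $N=n\varepsilon^2=\varepsilon^{-2}$. Let

$$g(\theta)=\sqrt2(\cos\theta,\sin\theta),\qquad z(\theta)=(\cos2\theta,\sin2\theta),$$

$$Y=\frac1{\varepsilon n}\sum_ig(x_i),\qquad Z=\frac1n\sum_iz(x_i),\qquad G=\frac1n\sum_ig'(x_i)g'(x_i)^\top .$$

The double-angle formulas give

$$\|G-I\|_{\rm op}=|Z|,\qquad \frac1n\sum_ig(x_i)g(x_i)^\top=2I-G. \tag{10}$$

Fix $D>0$ and a smooth map $h:\mathbb R^2\to\mathbb R^2$ with bounded derivative and $\sup|h|<D$. Choose $\tau>0$ with $(1+\tau)\sup|h|^2<D^2$. Choose a smooth $\zeta:\mathbb R^2\to[0,1]$ with $\zeta(0)=1$ and $\zeta(Z)=0$ for $|Z|\ge\tau$. Define

$$a=\operatorname{diag}(a_1,\dots,a_n),\qquad a_i=1-2\varepsilon D+\varepsilon\,\zeta(Z)\,h(Y)\cdot g(x_i). \tag{11}$$

In arguments about this field, constants $C$ and $O(\cdot)$ are independent of $n$ and $x$.

**Lemma 2 (Reduction to the Plane).** For all large $n$, the field (11) has the following properties.

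(i) $(1-4\varepsilon D)I\preceq a\preceq I$, $\ \chi\le ND^2/8$, and $L_\sigma\le C$.

(ii) For every $u\in\mathbb R^n$,

$$\mathcal L^uY=\frac1{\varepsilon n}\sum_iu_ig'(x_i)-\tfrac12(1-2\varepsilon D)Y-\tfrac12h(Y)+O(|Z|). \tag{12}$$

(iii) If $\limsup_T\langle|u|^2\rangle_T=O(N)$, then $\limsup_T\langle|Z|^2\rangle_T=O(\varepsilon)$.

*Proof.* (i) The matrix bounds follow from $|h\cdot g|\le\sqrt2D$. Since $\partial_iY=O(1/(\varepsilon n))$ and $\partial_iZ=O(1/n)$,

$$d_i=\partial_ia_i=\varepsilon\zeta\,h\cdot g'(x_i)+O(1/n).$$

Therefore $|d|\le(N\zeta^2h^\top Gh)^{1/2}+O(n^{-1/2})$. Wherever $\zeta\ne0$, (10) gives $G\preceq(1+\tau)I$. By the choice of $\tau$, we get $d^\top a^{-1}d\le ND^2$ for large $n$.

For a unit vector $v$, we have $|\partial_vY|\le\sqrt2\varepsilon$ and $|\partial_vZ|\le2\varepsilon^2$. Hence $|\partial_va_i|\le C(\varepsilon|v_i|+\varepsilon^2)$, and $\|\partial_va\|_F\le C(\varepsilon+\varepsilon^2\sqrt n)=O(1)$.

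(ii) Since $g''=-g$, (10) shows that the second-order part of $\mathcal L^uY$ equals

$$-\tfrac12(1-2\varepsilon D)Y-\tfrac12\zeta(Z)(2I-G)h(Y).$$

Moreover, $\zeta(Z)(2I-G)=I+O(|Z|)$.

(iii) Since $z''=-4z$, we have $\mathcal L^uZ=-2Z+O(\varepsilon+|u|/\sqrt n)$. Also $\sum_ia_i|\partial_iZ|^2\le4/n$ and $|Z|\le1$. Thus

$$\mathcal L^u|Z|^2\le-4|Z|^2+C(\varepsilon+\varepsilon^2|u|).$$

Average this inequality and use (2) and $\sqrt N=1/\varepsilon$. ∎

Let $\mathcal T(\rho_0,\chi_0)$ be the class of tasks, of any dimension and side length, with $\rho\le\rho_0$ and $\chi\le\chi_0$. Let $\mathcal T_\eta(\rho_0,\chi_0)$ be the subclass in which also $a\succeq(1-\eta)I$ and $L_\sigma\le\eta$.

**Theorem 2 (Unavoidable Cost of Spatial Variation).** For all $\rho_0,\chi_0,\eta>0$,

$$\sup_{\mathcal T_\eta(\rho_0,\chi_0)}J^*\ \ge\ \bigl(\sqrt{\rho_0}+\sqrt{\chi_0}\bigr)^2 .$$

**Remark 3 (Zero Estimation Error Does Not Remove the Penalty).** Suppose a task-cost certificate consisted of a function of $\rho$ plus a multiple of the estimation error. Applied to an oracle, it would bound $J^*$ by that function of $\rho$. Theorem 2 with large $\chi_0$ excludes this, even if the multiple depends on the task.

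*Proof.* **Step 1: The task.** Put $D=\sqrt{8\chi_0}$. Fix $y_0\in(0,\sqrt{8\rho_0})$ and $h_0\in(0,D)$, and set $p=(y_0+h_0)/2$. Use (11) with $h\equiv(h_0,0)$. Choose a smooth Lipschitz function $q_0\ge0$ on $\mathbb R$ such that

$$q_0(y)\ge\tfrac p2(y_0-y)\ \text{ for all }y,\qquad q_0(y_0)<\rho_0-y_0^2/8 .$$

Let $q=Nq_0(Y_1)$.

**Step 2: Nominal cost.** In (4), take $m=\prod_i(1+\varepsilon y_0g_1(x_i))/(2\pi)$. Under $m$, the variable $Y_1$ has mean $y_0$ and variance at most $2/N$. Also $\int|\nabla\log m|^2m=Ny_0^2(1+O(\varepsilon))$. For large $n$,

$$\rho/N\le q_0(y_0)+y_0^2/8+O(\varepsilon)\le\rho_0 .$$

**Step 3: Cost of an arbitrary control.** By Cauchy–Schwarz and Young's inequality,

$$\frac p{\varepsilon n}\sum_iu_ig_1'(x_i)\le p|u|\sqrt{G_{11}/N}\le\frac{|u|^2}{2N}+\frac{p^2}2(1+|Z|).$$

By the choice of $q_0$,

$$-\tfrac p2(1-2\varepsilon D)Y_1\le q_0(Y_1)-\tfrac p2y_0+C\varepsilon .$$

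Substitute both into (12). Since $\frac p2(y_0+h_0)=p^2$, we obtain the pointwise inequality

$$p\,\mathcal L^uY_1\le\frac{q+\frac12|u|^2}N-\frac{p^2}2+C(|Z|+\varepsilon).$$

If $J(u)\le Np^2/2$, Lemma 2(iii) applies, and averaging with (2) gives

$$J(u)/N\ge p^2/2-C\sqrt\varepsilon .$$

The same bound is trivial if $J(u)>Np^2/2$.

**Step 4: Rescaling.** Apply Remark 1 with $\lambda=\sqrt N$. By Lemma 2(i) and Step 2, the resulting task lies in $\mathcal T_\eta(\rho_0,\chi_0)$ for large $n$. Let $n\to\infty$, and then let $y_0\uparrow\sqrt{8\rho_0}$ and $h_0\uparrow D$. The bound $p^2/2=(y_0+h_0)^2/8$ tends to the claimed value. ∎

The Frobenius mismatch of the field (11) grows with $n$. The next example shows that a small Frobenius mismatch cannot replace the bound on $\chi$, even in the plane.

**Proposition 1 (Small Frobenius Mismatch).** For all $\delta\in(0,1)$ and $\Gamma>0$, there is a task with $n=2$, $\max_x\|a-I\|_F\le\delta$, $\rho=1$, and $J^*\ge\Gamma$.

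*Proof.* Use polar coordinates about a point of the torus of side $4$, with unit tangential vector $e_\theta$. For $r_0<1/6$, let $a=I-\delta k(r)e_\theta e_\theta^\top$. Here $k$ is smooth with values in $[0,1]$, equals $1$ on $[r_0,1]$, and vanishes near $0$ and beyond $3/2$. On $r\ge1/2$ it does not depend on $r_0$. Take $q=r_0^{-2}$ on $r\le2r_0$ and $q=0$ on $r\ge3r_0$.

Use $\log(r/3r_0)/\log(1/3r_0)$, clipped to $[0,1]$, as a trial function in the Rayleigh quotient of (3). This gives $0<\rho\le C/\log(1/3r_0)$.

Now consider the uncontrolled process. The constants $p_1,p_2>0$ below do not depend on $r_0$ or on the starting point.

- By ellipticity and compactness, it reaches $\{r\le1/2\}$ within time one with probability at least $p_1$.
- On $[r_0,1]$ its radius is a Bessel process of dimension $2-\delta<2$. Started at or below $1/2$, such a process hits $0$ before $1$, within time one, with probability at least $p_2$. Hence the state next reaches $\{r\le r_0\}$ within time one with probability at least $p_2$.
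- By Doob's inequality, it then stays in $\{r\le2r_0\}$ for time $r_0^2/4$ with probability at least $1/2$.

So $\int_0^3q\,dt\ge1/4$ with probability at least $p_1p_2/2$. Consequently

$$V(t,x)=-\log\mathbb E_x\exp\Bigl(-\int_0^tq(X_s)\,ds\Bigr)$$

satisfies $V(3,\cdot)\ge c$, with $c>0$ independent of $r_0$.

The Feynman–Kac equation gives $\partial_tV\le q+\frac12u^\top a^{-1}u+\mathcal L^uV$ for every $u$. Apply Itô's formula to $V(3-t,X_t)$ under an arbitrary admissible control. On every interval of length three, this yields $\mathbb E\int(q+\frac12u^\top a^{-1}u)\,dt\ge c$. Hence $J^*\ge(1-\delta)c/3$.

Thus $J^*/\rho\to\infty$ as $r_0\to0$. Remark 1 normalizes $\rho$ to one. ∎

### C. Sharpness for the Fixed Covariance

Attaining (7) requires a task on which the fixed controller spends more effort than necessary against the disturbance. We first construct the limiting planar dynamics.

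**Lemma 3 (A Twisted Value Function).** Let $\rho_1>0$, $0<\gamma<D/2$, and $0<r_*<\sqrt{8\rho_1+4\gamma^2}$. Put $y_*=(r_*,0)$. There are a smooth $\Phi:\mathbb R^2\to\mathbb R$ that is constant outside a compact set, a smooth compactly supported $h$ with $\sup|h|<D$, and $c>0$, such that for all $y$,

$$\rho_1+\tfrac12|\nabla\Phi|^2-\tfrac12y\cdot\nabla\Phi\ge0, \tag{13}$$

$$(y-y_*)\cdot\bigl(\nabla\Phi-\tfrac12y-\tfrac12h\bigr)\le-c|y-y_*|^2. \tag{14}$$

Moreover, $\nabla\Phi(y_*)=(r_*/2+\gamma,\,0)$.

*Proof.* We seek $\Phi=|y|^2/4-S$. Then (13) is equivalent to

$$|\nabla S(y)|\ge\nu_0(|y|),\qquad \nu_0(r)=\sqrt{\max(r^2/4-2\rho_1,\,0)} .$$

**Radial profile.** Since $\nu_0(r_*)<\gamma$, we can choose $0<\delta<\min(1,r_*/2)$ with

$$\nu_0(r_*+3\delta)<(1-\delta)\gamma,\qquad(1+\delta)\gamma<D/2 .$$

Choose a smooth nondecreasing $\nu\ge\nu_0$ that vanishes near $0$, equals $\gamma$ on $[r_*-\delta,r_*+2\delta]$, and equals $r/2$ for large $r$. Let $S_0(y)=\int_0^{|y|}\nu(r)\,dr$.

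**Twist.** Since $\int_0^\delta dr/r=\infty$, there is a smooth function $\vartheta$ that equals $\pi$ near $0$, vanishes on $[\delta,\infty)$, and satisfies $|r\vartheta'(r)|\le\delta$. Let $\Xi(y)$ be the rotation of $y$ about $y_*$ through the angle $\vartheta(|y-y_*|)$.

The map $\Xi$ preserves the disc $|y-y_*|\le\delta$ and is the identity outside it. Its derivative is a rotation times $I+E$, with $\|E\|_{\rm op}\le\delta$. At $y_*$ its derivative is $-I$.

Set $S=S_0\circ\Xi$. On the disc, $(1-\delta)\gamma\le|\nabla S|\le(1+\delta)\gamma$. Outside it, $|\nabla S|=\nu(|y|)$. This proves (13). Also $\nabla S(y_*)=(-\gamma,0)$, which gives the stated value of $\nabla\Phi(y_*)$.

**Disturbance.** Take a smooth cutoff $0\le\omega\le1$ that equals $1$ on $|y|\le r_*+\delta$ and $0$ on $|y|\ge r_*+2\delta$. Put

$$h=2\omega\,\bigl(c_1(y-y_*)-\nabla S\bigr).$$

For small $c_1>0$ we have $\sup|h|<D$. Furthermore,

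$$\nabla\Phi-\tfrac12y-\tfrac12h=-(1-\omega)\nabla S-c_1\omega\,(y-y_*).$$

Where $\omega<1$, we have $|y|>r_*+\delta$ and $S=S_0$. There,

$$(y-y_*)\cdot\nabla S\ge\nu(|y|)(|y|-r_*)\ge c_2|y-y_*|^2$$

for some $c_2>0$, because $\nu\ge\gamma$ and $\nu(r)=r/2$ for large $r$. So (14) holds with $c=\min(c_1,c_2)$. ∎

**Theorem 3 (Sharpness of the Fixed Certificate).** For all $\rho_0,\chi_0,\eta>0$,

$$\sup_{\mathcal T_\eta(\rho_0,\chi_0)}J(u_{\rm fix})\ge\bigl(\sqrt{\rho_0+\chi_0}+\sqrt{\chi_0}\bigr)^2,\qquad \sup_{\mathcal T_\eta(\rho_0,\chi_0)}Q(u_{\rm fix})\ge\rho_0+\chi_0 .$$

*Proof.* **Step 1: The task.** Put $D=\sqrt{8\chi_0}$ and fix $\rho_1\in(0,\rho_0)$. Take $\gamma,r_*,\Phi,h$ as in Lemma 3, and use the field (11). With $P=\sup|\nabla\Phi|$, choose $K>0$ such that $P^4/(64K)<\rho_0-\rho_1$. Define

$$\phi=N\bigl(\Phi(Y)-K|Z|^2\bigr),\qquad q=N\rho_0+\tfrac12\Delta\phi+\tfrac12|\nabla\phi|^2 .$$

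Then $e^\phi$ is a positive solution of (3) for $\Sigma=I$. Hence $\rho=N\rho_0$ and $u_{\rm fix}=\nabla\phi$.

We must check that $q\ge0$. Write $p=\nabla\Phi(Y)$. Direct differentiation gives

$$\partial_i\phi=\varepsilon\,p\cdot g'(x_i)+O(\varepsilon^2),\qquad |\nabla\phi|^2/N=p^\top Gp+O(\varepsilon), \tag{15}$$

$$\Delta\phi/N=-p\cdot Y+8K|Z|^2+O(\varepsilon^2).$$

By (10), $p^\top Gp\ge|p|^2-P^2|Z|$. Also $4K|Z|^2-\frac12P^2|Z|\ge-P^4/(64K)$. For large $n$, the choice of $K$ and (13) therefore give

$$q/N\ge\rho_1+\tfrac12|p|^2-\tfrac12p\cdot Y\ge0. \tag{16}$$

**Step 2: Concentration.** Let $\mathbb E$ be stationary expectation under $u=u_{\rm fix}$. By (15) and Lemma 2(iii), $\mathbb E|Z|^2=O(\varepsilon)$. By (12) and (15),

$$\mathcal L^uY=\nabla\Phi(Y)-\tfrac12Y-\tfrac12h(Y)+\varepsilon DY+O(|Z|+\varepsilon).$$

Also $\sum_ia_i|\partial_iY|^2\le2\varepsilon^2$. Using (14) and Young's inequality, we obtain for large $n$

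$$\mathcal L^u|Y-y_*|^2\le-c|Y-y_*|^2+C(|Z|^2+\varepsilon^2).$$

Thus $\mathbb E|Y-y_*|^2=O(\varepsilon)$.

**Step 3: Costs.** The functions $\nabla\Phi(y)$ and $y\cdot\nabla\Phi(y)$ are bounded and continuous. Step 2, (15), and (16) yield

$$\liminf_{n\to\infty}\frac{J(u_{\rm fix})}N\ge\frac12\Bigl(\frac{r_*}2+\gamma\Bigr)^2,\qquad\liminf_{n\to\infty}\frac{Q(u_{\rm fix})}N\ge\rho_1+\frac{\gamma^2}2-\frac{r_*^2}8 .$$

Rescaling with $\lambda=\sqrt N$ places the task in $\mathcal T_\eta(\rho_0,\chi_0)$ for large $n$. Now let $\rho_1\uparrow\rho_0$ and $\gamma\uparrow D/2$. For the first claim, let $r_*$ approach $\sqrt{8\rho_0+D^2}$ within its allowed range. For the second, let $r_*\downarrow0$. ∎

### D. Plug-In Analysis

The fixed and corrected controllers both have finite certificates in terms of $\rho$ and $\chi$. The plug-in controller has none.

**Theorem 4 (Failure of Local Substitution).** Let $\kappa>1$ and $0<\eta<\Gamma$. There is a task with $n=1$, $1/\kappa\le a\le1$, and $\rho,\chi,L_\sigma\le\eta$ with the following property. If an estimate $\hat a_t\in[1/\kappa,1]$ satisfies, in its own closed loop,

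$$\Pr\bigl[\,|\hat a_t-a(X_t)|>\tfrac13(1-1/\kappa)\,\bigr]\to0, \tag{17}$$

then the plug-in controller has $Q\ge\Gamma$. This includes the oracle $\hat a_t=a(X_t)$. On the same task, $J(u_{\rm fix})\le6\eta$.

*Proof.* We build two wells such that the covariance at each well makes the other one look cheaper.

**Step 1: The wells.** Let $\Omega=2\Gamma$ and $\beta=\frac13(1-1/\kappa)$. Put $I_1=[1-\beta,1]$ and $I_2=[1/\kappa,1/\kappa+\beta]$. We choose smooth even functions $q_1,q_2:\mathbb R\to[0,\Omega]$ that equal $\Omega$ outside some interval $[-x_0,x_0]$. Let $\lambda_i(\sigma)$ be the lowest eigenvalue of $-\frac\sigma2\partial^2+q_i$ on the line.

Take $q_1=0$ on an interval long enough that $\lambda_1(1)\le\eta$. The function $\lambda_1$ is strictly increasing on $(0,1]$, so we can choose $c$ with

$$\lambda_1(1/\kappa+\beta)<c<\lambda_1(1-\beta).$$

Take $q_2\ge c$, equal to $c$ on an interval long enough that $\lambda_2(1)<\lambda_1(1-\beta)$.

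Place the two wells at antipodal points of a circle of length $8\Lambda$, with $q=\Omega$ elsewhere. Set $a=1$ within distance $\Lambda$ of well 1 and $a=1/\kappa$ within distance $\Lambda$ of well 2. Interpolate with slope $O(1/\Lambda)$.

Truncating the eigenfunctions on the line gives $\rho(1)\le\lambda_2(1)+o(1)$ and $\rho(1/\kappa+\beta)\le\lambda_1(1/\kappa+\beta)+o(1)$ as $\Lambda\to\infty$. By monotonicity and $\lambda_2\ge c$, there is $\gamma>0$ such that for all large $\Lambda$,

$$\rho(\sigma)\le\lambda_i(\sigma)-\gamma\qquad(\sigma\in I_i,\ i=1,2). \tag{18}$$

For large $\Lambda$ we also have $\rho,\chi,L_\sigma\le\eta$. Theorem 1 then gives $J(u_{\rm fix})\le(1+\sqrt2)^2\eta<6\eta$.

**Step 2: Direction of the feedback.** For $\sigma\in[1/\kappa,1]$, the function $v=\psi_\sigma'/\psi_\sigma$ satisfies

$$v'+v^2=2(q-\rho(\sigma))/\sigma .$$

Evaluating at the extrema of $v$ gives $|v|\le U:=\sqrt{2\kappa\Omega}$.

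Now fix $i$ and $\sigma\in I_i$, and center the coordinate at well $i$. By symmetry $v$ is odd. Let $\varphi$ be the positive even eigenfunction for $\lambda_i(\sigma)$. On $[0,x_0]$,

$$(\psi_\sigma'\varphi-\psi_\sigma\varphi')'=\tfrac2\sigma\bigl(\lambda_i(\sigma)-\rho(\sigma)\bigr)\psi_\sigma\varphi\ge0 .$$

It follows that $v(x_0)\ge\varphi'(x_0)/\varphi(x_0)=-k$, where $k=\sqrt{2(\Omega-\lambda_i(\sigma))/\sigma}\le U$.

On $[x_0,\Lambda]$, (18) gives $v'\ge k^2+2\gamma-v^2$. Hence $v'\ge2\gamma$ whenever $|v|\le k$. So $v\ge0$ on $[x_1,\Lambda]$, where $x_1=x_0+U/(2\gamma)$ does not depend on $\Lambda$. We have shown that

$$|u_\sigma|\le U\ \text{ everywhere},\qquad x\,u_\sigma(x)\ge0\ \text{ for }x_1\le|x|\le\Lambda .$$

**Step 3: Time spent in the wells.** Put $\mu=2\kappa(U+1)$. Choose a smooth even function $w$, constant for $|x|\ge\Lambda$, such that

$$w'=\sinh(\mu x)\ \text{ on }[0,x_1],\qquad w'\ge0\ \text{ and }\ w''\ge-C/\Lambda\ \text{ on }[x_1,\Lambda].$$

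Here $C$ is independent of $\Lambda$. For $|x|\le x_1$,

$$\mathcal L^{u_\sigma}w\ge(U+1)\cosh(\mu x)-U|\sinh(\mu x)|\ge1 .$$

Together with Step 2, this gives

$$\mathcal L^{u_\sigma}w\ge\mathbf 1[\,|x|\le x_1]-C/\Lambda\qquad(\sigma\in I_i).$$

Outside the event in (17), $\hat a_t\in I_i$ whenever $|X_t|\le\Lambda$. On that event $\mathcal L^uw$ is bounded, so its contribution to the time average vanishes. By (2), the long-run fraction of time in each well is at most $C/\Lambda$. Therefore $Q\ge\Omega(1-2C/\Lambda)\ge\Gamma$ for large $\Lambda$. ∎

### E. Payoff Theorem

Define

$$C_{\rm fix}=\sup_{\mathcal T(\rho_0,\chi_0)}J(u_{\rm fix}),\qquad C_{\rm opt}=\sup_{\mathcal T(\rho_0,\chi_0)}J^* .$$

The first is the smallest valid certificate for the fixed controller on this class. The second is the smallest valid certificate for any controller.

**Theorem 5 (Payoff Theorem, Exact Form).** For all $\rho_0,\chi_0>0$,

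$$C_{\rm fix}=\bigl(\sqrt{\rho_0+\chi_0}+\sqrt{\chi_0}\bigr)^2,\qquad C_{\rm opt}=\bigl(\sqrt{\rho_0}+\sqrt{\chi_0}\bigr)^2 .$$

Consequently,

$$\chi_0\le C_{\rm fix}-C_{\rm opt}\le3\chi_0,\qquad 1<\frac{C_{\rm fix}}{C_{\rm opt}}<4,$$

and the ratio tends to $4$ as $\chi_0/\rho_0\to\infty$. The worst-case cost of $u_{\rm cor}$ equals $C_{\rm opt}$. The worst-case cost of the plug-in oracle is infinite. All these statements also hold over $\mathcal T_\eta(\rho_0,\chi_0)$, for every $\eta>0$.

*Proof.* Theorem 1 gives the upper bounds, and Theorems 2 and 3 give matching lower bounds over $\mathcal T_\eta$. Theorem 4 gives the statement about the plug-in oracle. Finally,

$$C_{\rm fix}-C_{\rm opt}=\chi_0+2\sqrt{\chi_0}\bigl(\sqrt{\rho_0+\chi_0}-\sqrt{\rho_0}\bigr),$$

and $0\le\sqrt{\rho_0+\chi_0}-\sqrt{\rho_0}\le\sqrt{\chi_0}$. Since $C_{\rm opt}>\chi_0$, the ratio is below $4$. Its limit follows from the formulas. ∎

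Like the payoff theorem of [1], Theorem 5 compares certificates. The following consequence of Theorem 1 compares actual costs on a single task.

**Corollary 1 (Payoff on a Given Task).** If $a\succeq I/\kappa$, then every smooth feedback $u$ satisfies

$$\sqrt{J(u_{\rm fix})}\le\kappa\sqrt{J(u)}+(2+\sqrt\kappa)\sqrt\chi .$$

*Proof.* Let $m$ be the stationary density under $u$, let $s=\nabla\log m$, and let $B^2=\mathbb E|u|^2$. Equation (6) holds for any smooth feedback. With $w=\log m$ it gives $\mathbb E[s^\top as]=\mathbb E[s\cdot(2u-d)]$. By Cauchy–Schwarz,

$$(\mathbb E|s|^2)^{1/2}\le\sqrt\kappa\,(\mathbb E[s^\top as])^{1/2}\le2\kappa B+\sqrt{8\kappa\chi}.$$

Using $m$ in (4) gives $\rho\le\mathbb Eq+(\kappa B/\sqrt2+\sqrt{\kappa\chi})^2$. Hence $\sqrt\rho\le\kappa\sqrt{J(u)}+\sqrt{\kappa\chi}$. Combine this with $\sqrt{J(u_{\rm fix})}\le\sqrt\rho+2\sqrt\chi$, which follows from (7). ∎

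## V. Numerical Values

Table I evaluates the formulas of Theorem 5 and involves no simulation. The two certificates agree to first order in $\sqrt{\chi_0}$, so the payoff is small until $\chi_0$ is comparable to $\rho_0$.

**Table I.** Exact worst-case costs for $\rho_0=1$, rounded.

| $\chi_0$ | 0.01 | 0.1 | 1 | 10 | 100 |
|---|---|---|---|---|---|
| $C_{\rm opt}$ | 1.210 | 1.732 | 4.000 | 17.32 | 121.0 |
| $C_{\rm fix}$ | 1.221 | 1.863 | 5.828 | 41.98 | 402.0 |
| Ratio | 1.009 | 1.076 | 1.457 | 2.423 | 3.322 |

## VI. Discussion

**Why the divergence appears.** The generator of (1) can be written as

$$\mathcal L^uw=\tfrac12\operatorname{div}(a\nabla w)+(u-\tfrac12d)\cdot\nabla w .$$

Spatial variation therefore acts like an unmodeled drift $-d/2$, and $\chi$ bounds the effort needed to cancel it. Rollouts with a constant covariance contain no such drift, whichever value of the field they use.

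**Connection to [1].** The estimator of [1] builds a map of the field, but the controller reads one entry of that map at each step. In Theorem 4 this makes the controller change its destination as it moves, and better estimation does not help. The corrected controller keeps a single value function and also uses the spatial variation of the map.

**Limitations.** We do not treat finite samples, finite horizons, input clipping, underactuation, or time-varying fields. The exact constants are approached as $n\to\infty$, and we do not determine their values in a fixed dimension. The ratio four refers to the baseline that samples with the known upper bound. Another fixed covariance or temperature may have a smaller worst case, although none can go below $C_{\rm opt}$. We also do not analyze how quickly $d$ can be estimated.

## VII. Conclusion

For idealized MPPI on velocity-controlled systems, we have found the optimal dimension-free task-cost certificates in terms of $\rho$ and $\chi$, both for the fixed upper-bound covariance and for full knowledge of the field. They differ by a factor below four, and four is sharp. Substituting the local covariance admits no finite certificate in these parameters.

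Three design rules follow within this model. (R1) Compare $\chi$ with $\rho$ before investing in adaptation, since the certificate can improve by at most $3\chi$. (R2) Do not infer good task performance from an accurate local covariance alone. (R3) When a covariance map is available, use its divergence, through (9) or through $u_{\rm cor}$.
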